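# THE EM/MPM ALGORITHM FOR SEGMENTATION OF TEXTURED IMAGES: A SHORT PROOF OF THE CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Comer and Delp on the "expectation-maximization/maximization of the posterior marginals" (EM/MPM) algorithm. The theorem assumes that the posterior marginals and the parameter update are continuous, that the Gibbs sampler revisits each pixel at bounded intervals, and that exact EM converges. It concludes that, with probability 1, the EM/MPM estimate is close to the EM limit if there are enough stages and each stage is long enough. Our proof consists of one application of the strong law for independent variables and one telescoping sum. It gives finite, random thresholds for the stage lengths, chosen one stage at a time. If the whole posterior is continuous in the parameters, one random threshold serves all stages of a run with a given number of stages. An example shows that finite nonrandom thresholds cannot in general give probability 1.

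## 1 INTRODUCTION

This paper concerns the segmentation of an image whose statistical model has unknown parameters. If the parameters were known, the expected number of misclassified pixels would be minimized by giving each pixel its most probable label. This is the MPM estimate [1], and the required probabilities can be approximated by a Gibbs sampler. The same probabilities enter the EM update of the parameters [2]. The EM/MPM algorithm [3, 4] therefore proceeds in stages, each consisting of a run of the sampler and a parameter update.

Comer and Delp [5] analyzed the algorithm in two theorems. The first says that the sampler estimates the label probabilities consistently within a stage. The second, their main theorem, says that the final parameter estimate can be brought arbitrarily close to the limit of exact EM. They obtain the first from Theorems A and C of Geman and Geman [6]. For the second they construct two sequences of tolerances backward through the stages, and then carry conditional probabilities forward. This takes 32 numbered equations, and the resulting run lengths are suprema which, as they point out, may be infinite.

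EM/MPM is an instance of Monte Carlo EM [7]. The closest general result we know is that of Chan and Ledolter [8], whose proof is presented in [9]. It assumes that the Monte Carlo update converges in probability uniformly on compact sets, and its conclusion holds in probability, near an isolated local maximizer. Fort and Moulines [10] obtain almost sure convergence along a single infinite run, under exponential family and uniform ergodicity assumptions. That is a different limit from the one studied here. Related algorithms for hidden Markov random fields are treated in [11]. The strong law for the sampler is itself usually drawn from Markov chain theory, for example from contraction coefficients [12] or, for a homogeneous chain, from a convergence theorem and Birkhoff's theorem [13].

We prove both theorems of [5] under their original hypotheses, using three observations.

1. Only countably many parameter values can occur. One null set therefore covers all runs, and no conditioning is needed.
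2. A string of small random draws erases the past of the sampler. This reduces its strong law to the case of independent variables.
3. Suppose a run is completed by exact EM after stage $p$. If stage $p$ is long, the result is nearly the same as if the switch had been made one stage earlier. These differences telescope.

The devices used are classical. Erasing the past goes back to Doeblin. In the form used here it appears in Borovkov's renovating events [14], which also serve there to prove stability under perturbation, and in the coupling of Propp and Wilson [15]. The telescoping sum is known in numerical analysis as Lady Windermere's fan [16]. The comparison with the $P$th exact EM iterate is taken from [5]. Our contribution is the resulting proof, which needs no Markov chain limit theorem and no uniformity in the parameter.

Sections 2 through 4 fix the model and the algorithm. Section 5 states the theorems, and Section 6 gives two examples concerning the thresholds. The whole proof of the main theorem is in Appendices A and B. Appendix C proves a supplement.

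## 2 IMAGE MODELS

Let $S$ be a finite set of pixels. A configuration of the label field $\mathbf X$ is an element $\mathbf x$ of $\{1,\dots,L\}^S$. The observed image $\mathbf y$ is fixed, and the parameter $\theta$ ranges over a set $\Omega_\theta\subseteq\mathbb R^d$. We write the posterior and its marginals as

$$\pi_\theta(\mathbf x)=p_{\mathbf X|\mathbf Y}(\mathbf x|\mathbf y,\theta),\qquad a_{k,s}(\theta)=\sum_{\mathbf x:\,x_s=k}\pi_\theta(\mathbf x).$$

As in [5], the posterior is a Gibbs distribution. We use only that $\pi_\theta(\mathbf x)>0$ for all $\mathbf x$. The array $a(\theta)$ belongs to the set $\Delta$ of nonnegative arrays $v$ with $\sum_k v_{k,s}=1$ for each $s$.

The principal example is the Gaussian model of [5]. Here $\mathbf y$ is nonconstant, $\theta$ lists the class means $\mu_k$ and variances $\sigma_k^2>0$, and

$$\pi_\theta(\mathbf x)\ \propto\ e^{-\beta D(\mathbf x)}\prod_{s\in S}\frac1{\sigma_{x_s}}\exp\left(-\frac{(y_s-\mu_{x_s})^2}{2\sigma_{x_s}^2}-\gamma_{x_s}\right). \tag{1}$$

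The function $D(\mathbf x)$ counts adjacent pairs of pixels with different labels, and $\beta$ and the $\gamma_k$ are known constants.

## 3 OVERVIEW OF THE MPM AND EM ALGORITHMS

### 3.1 The Gibbs Sampler

Fix a visiting order $q_1,q_2,\dots$ in which any $\tau$ consecutive terms include every pixel, as in [5, Section 5.1]. The order need not be periodic.

The sampler $\mathbf X(t)$ is driven by independent *draws* $U_1,U_2,\dots$, uniform on $(0,1)$. At time $t$, let $C_k$ be the conditional probability under $\pi_\theta$ that pixel $q_t$ has a label at most $k$, given the current labels of the other pixels. Pixel $q_t$ receives the least label $k$ with $U_t<C_k$, and the other pixels are unchanged. We call the numbers $C_k$ *cut points*. The sampler has two immediate properties.

**Invariance.** If $\mathbf X(0)$ has distribution $\pi_\theta$ and is independent of the draws, then every $\mathbf X(t)$ has distribution $\pi_\theta$. Indeed, each step redraws one coordinate from its conditional distribution.

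**Resets.** Let $c=\min_{\mathbf x}\pi_\theta(\mathbf x)>0$. We always have $C_1\ge c$, so a draw below $c$ assigns label 1. Call $\tau$ consecutive draws below $c$ a *reset*. At the end of a reset every pixel has label 1, whatever happened before.

Let $u_{k,s}(t)$ be the indicator of the event $X_s(t)=k$. The MPM algorithm estimates $a_{k,s}(\theta)$ by

$$v_{k,s}(t)=\frac1t\sum_{i=1}^t u_{k,s}(i). \tag{2}$$

### 3.2 The EM Update

Following [5, Section 5], the parameter update is a function $F:\Delta\to\Omega_\theta$ of the marginals. Exact EM is the iteration

$$\theta(p)=G(\theta(p-1)),\qquad G=F\circ a.$$

The continuity hypothesis of [5] is the following.

**(C)** *The map $a$ is continuous, and $F$ is continuous at $a(\theta)$ for every $\theta\in\Omega_\theta$.*

In the Gaussian model, $F(v)$ has the components

$$\mu_k=\frac{\sum_s y_sv_{k,s}}{\sum_s v_{k,s}},\qquad \sigma_k^2=\frac{\sum_s (y_s-\mu_k)^2v_{k,s}}{\sum_s v_{k,s}}. \tag{3}$$

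Where a denominator or a variance vanishes, $F$ may be given any value in $\Omega_\theta$. Neither vanishes near a strictly positive array such as $a(\theta)$. Since (1) is continuous in $\theta$, this model satisfies (C).

## 4 EM/MPM ALGORITHM

Set $\Theta(0)=\theta(0)$. Stage $p$ runs the sampler with parameter $\Theta(p-1)$, using its own independent sequence of draws $U(p,1),U(p,2),\dots$. Its starting configuration may depend on earlier stages and on auxiliary randomness independent of the draws. For instance, it may be the last configuration of stage $p-1$.

Write $v(p,t)$ for the array of averages (2) in stage $p$. After $T_p$ steps the parameter is updated to

$$\Theta(p)=F(v(p,T_p)). \tag{4}$$

The final parameter estimate is $\Theta(P)$. One more stage produces the segmentation, in which pixel $s$ receives a label maximizing $v_{k,s}(P+1,T_{P+1})$. This construction defines the algorithm for all choices of the run lengths $T_p$ on one probability space.

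## 5 CONVERGENCE ANALYSIS

Theorems 1 and 2 are numbered as in [5]. The only limit theorem used in their proofs is the classical strong law [17, Section X.7]: if $\xi_1,\xi_2,\dots$ are independent and take values in $\{0,1\}$, then $n^{-1}\sum_{i\le n}(\xi_i-E\xi_i)\to0$ with probability 1.

### 5.1 The Label Probability Estimates

**Theorem 1** *With probability 1, for every $p\ge1$ and all choices of $T_1,\dots,T_{p-1}$ and of the starting configurations, $v(p,t)\to a(\Theta(p-1))$ as $t\to\infty$.*

Conditioning on a value of the discrete random variable $\Theta(p-1)$ gives the formulation in [5].

### 5.2 The Parameter Estimates

**Theorem 2** *Assume (C), and suppose that $\theta(p)\to\theta^*$. For every $\varepsilon>0$ there is a nonrandom $P_0$ such that, with probability 1, for every $P\ge P_0$,*

$$|\Theta(P)-\theta^*|<\varepsilon\quad\text{whenever}\quad T_1\ge t_1,\ \dots,\ T_P\ge t_P. \tag{5}$$

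*Each threshold $t_p$ is finite. It may depend on $\varepsilon$, $P$, the random outcome, and $T_1,\dots,T_{p-1}$.*

The assumption $\theta(p)\to\theta^*$ is the definition of the EM estimate $\theta^*$ in [5, Appendix B]. There the thresholds are made nonrandom by taking suprema, at the price of allowing the value $\infty$. That version follows as well. Admit $T_p=\infty$, with $v(p,\infty)=\lim_t v(p,t)$. Our proofs apply unchanged once the countable set in Appendix A is closed under $G$. Each $t_p$ can then be replaced by its supremum over the earlier run lengths and the outcomes outside the null set.

Run lengths that are both finite and nonrandom achieve $|\Theta(P)-\theta^*|<\varepsilon$ with probability at least $1-\eta$, for any prescribed $\eta>0$. It suffices to choose them in order so that $\Pr(t_p>T_p)\le\eta/P$.

Appendix B uses nothing about the sampler except the conclusion of Theorem 1. For each of the countably many choices of run lengths, that conclusion depends only on the distribution of the run. Theorem 2 therefore does not depend on how the Gibbs sampler is implemented. It also holds for any other sampler whose averages converge almost surely to the marginals from every starting configuration, such as an irreducible homogeneous chain with invariant distribution $\pi_\theta$.

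The following supplement applies in particular to the Gaussian model. It is not needed for Theorem 2.

**Theorem 3** *Assume (C), and suppose that $\pi_\theta(\mathbf x)$ is continuous in $\theta$ for every $\mathbf x$. For the construction of Section 4, with probability 1, for every $P$,*

$$\Theta(P)\to\theta(P)\quad\text{as}\quad\min(T_1,\dots,T_P)\to\infty.$$

Under this additional assumption, the thresholds in (5) can all be taken equal to one finite random number that does not depend on the run lengths.

## 6 EXAMPLES

Under the hypotheses of Theorem 2, finite thresholds must be allowed to depend both on the outcome and on the earlier run lengths. Both examples have two adjacent pixels, two labels, and the visiting order $1,2,1,2,\dots$.

**Dependence on the outcome.** Take the Gaussian model with $\mathbf y=(-1,1)$ and $\gamma_1=\gamma_2=0$. Start with both means equal to 0 and both variances equal to 1. By symmetry all marginals are $1/2$, so $\theta^*=\theta(0)$.

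Fix any finite run lengths with $T=T_P\ge11$. With positive probability, in stage $P$ each pixel $s$ receives label $3-s$ on its first visit and label $s$ on all later visits. Then $v_{1,1}=(T-2)/T$ and $2/T\le v_{1,2}\le3/T$, so (3) gives $\mu_1\le-1/2$. Hence $\Pr(|\Theta(P)-\theta^*|<1/2)<1$.

**Dependence on earlier run lengths.** This example uses the general update of Section 3.2. Let $\Omega_\theta=[-1/2,1/2]$ and $F(v)=v_{1,1}-1/2$. Let $\pi_\theta(\mathbf x)$ be proportional to 1 if $x_1=x_2$ and to $w(\theta)$ otherwise, where $w(0)=1$ and $w(\theta)=|\theta|$ for $\theta\ne0$. All marginals are $1/2$, so (C) holds and $\theta^*=0$.

Let $P\ge2$, and let $T_{P-1}\to\infty$ through odd values with the other run lengths fixed. Then $\Theta(P-1)\ne0$, while $\Theta(P-1)\to0$ almost surely by Theorem 1. The cut points $1/(1+w)$ and $w/(1+w)$ of stage $P$ thus tend to 1 and 0. Eventually each of the $T_P$ updates copies the label of the other pixel, and then $|\Theta(P)|=1/2$. So for $\varepsilon=1/2$ no finite $T_P$ works for all large $T_{P-1}$.

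## 7 CONCLUSION

The theorem of Comer and Delp follows, under its original hypotheses, from the strong law for independent variables and a telescoping sum. The proof gives finite random thresholds for the run lengths. It gives no rate, and, like [5], it takes the convergence of exact EM as a hypothesis.

## APPENDIX A: Proof of Theorem 1

The averages (2) are rational. By (4), every $\Theta(p-1)$ therefore lies in the nonrandom countable set consisting of $\theta(0)$ and the values of $F$ at rational arrays. There are countably many stages and finitely many starting configurations. So it suffices to fix a stage, a parameter $\theta$ and a starting configuration, and to show that $v(t)\to a(\theta)$ with probability 1.

Fix $k$, $s$ and $n\ge1$, and put $m=n\tau$. For $t\ge m$, let $R_t$ be the event that the window $U_{t-m+1},\dots,U_t$ contains a reset. The window consists of $n$ disjoint blocks of length $\tau$, so $\Pr(R_t^c)\le(1-c^\tau)^n$. Define

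$$W_t=u_{k,s}(t)\,\mathbf 1_{R_t}.$$

Since a reset erases the past, $W_t$ is a function of the window alone, and it is the same function for every starting configuration. We may therefore compute its mean with $\mathbf X(0)$ drawn independently from $\pi_\theta$. By invariance,

$$EW_t\ge a_{k,s}(\theta)-\Pr(R_t^c).$$

As $t$ runs through one residue class modulo $m$, the windows are disjoint, so the $W_t$ are independent. Apply the strong law to each of the $m$ classes. Since $u_{k,s}(t)\ge W_t$, we obtain with probability 1

$$\liminf_{t\to\infty}v_{k,s}(t)\ \ge\ \liminf_{t\to\infty}\frac1t\sum_{i=m}^tW_i\ \ge\ a_{k,s}(\theta)-(1-c^\tau)^n. \tag{6}$$

Letting $n\to\infty$ gives $\liminf_t v_{k,s}(t)\ge a_{k,s}(\theta)$ for all $k$ and $s$. Both $v_{k,s}(t)$ and $a_{k,s}(\theta)$ sum to 1 over $k$, so $v(t)\to a(\theta)$. ∎

The same proof applies if the labels are recorded only along a fixed increasing sequence of times, such as the ends of sweeps, because terms $m$ apart still have disjoint windows.

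## APPENDIX B: Proof of Theorem 2

Choose $P_0\ge1$ so that $|\theta(P)-\theta^*|<\varepsilon/2$ for all $P\ge P_0$. Fix such a $P$ and an outcome for which the conclusion of Theorem 1 holds. Let

$$Z_p=G^{P-p}(\Theta(p)),\qquad 0\le p\le P,$$

where $G^j$ is the $j$th iterate of $G$. This is the result of $p$ stages of EM/MPM followed by $P-p$ steps of exact EM. In particular, $Z_0=\theta(P)$ and $Z_P=\Theta(P)$.

By (C), the map $G$ is continuous. For any fixed $T_1,\dots,T_{p-1}$, Theorem 1 and (C) give, as $T_p\to\infty$,

$$Z_p=G^{P-p}\big(F(v(p,T_p))\big)\ \longrightarrow\ G^{P-p}\big(F(a(\Theta(p-1)))\big)=Z_{p-1}.$$

Let $t_p$ be the least positive integer such that $|Z_p-Z_{p-1}|<\varepsilon/(2P)$ for all $T_p\ge t_p$. If $T_p\ge t_p$ for every $p$, then

$$|\Theta(P)-\theta^*|\le|\theta(P)-\theta^*|+\sum_{p=1}^P|Z_p-Z_{p-1}|<\varepsilon.\qquad ∎$$

## APPENDIX C: Proof of Theorem 3

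Fix a stage $p$ and a starting configuration, and put $\theta=\theta(p-1)$. A superscript $\theta'$ will denote the sampler that has parameter $\theta'$ and uses the draws of stage $p$. We claim that, with probability 1,

$$v^{\theta'}(t)\to a(\theta)\quad\text{as }t\to\infty\text{ and }\theta'\to\theta\text{ jointly}. \tag{7}$$

Let $K$ be the number of cut points of $\pi_\theta$, counted over all pixels, labels and configurations. Repeat Appendix A for $\theta$, adding to $R_t$ the requirement that no draw in the window lies within $1/m^2$ of a cut point. This increases $\Pr(R_t^c)$ by at most $2K/m$, and $W_t$ is still a function of the window alone.

The cut points are continuous in the parameter, so each moves by less than $1/m^2$ on some neighborhood $V_m$ of $\theta$. If $R_t$ occurs and $\theta'\in V_m$, every update in the window acts on configurations in the same way for $\theta'$ as for $\theta$. The two samplers are then reset together and agree at time $t$. Hence $u^{\theta'}_{k,s}(t)\ge W_t$ for all $\theta'\in V_m$, and (6) becomes

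$$\liminf_{t\to\infty}\ \inf_{\theta'\in V_m}v^{\theta'}_{k,s}(t)\ \ge\ a_{k,s}(\theta)-(1-c^\tau)^n-\frac{2K}{m}.$$

Letting $n\to\infty$ and using the sums over $k$ as before proves (7).

With probability 1, (7) holds for every $p$ and for all of the finitely many starting configurations. Let $\min(T_1,\dots,T_P)\to\infty$. If $\Theta(p-1)\to\theta(p-1)$, then (7) gives $v(p,T_p)\to a(\theta(p-1))$, and (C) gives $\Theta(p)\to\theta(p)$. Since $\Theta(0)=\theta(0)$, the theorem follows by induction. ∎

## REFERENCES

[1] J. Marroquin, S. Mitter, and T. Poggio, "Probabilistic solution of ill-posed problems in computational vision," *Journal of the American Statistical Association*, vol. 82, pp. 76–89, 1987.

[2] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *Journal of the Royal Statistical Society B*, vol. 39, pp. 1–38, 1977.

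[3] M. L. Comer and E. J. Delp, "Parameter estimation and segmentation of noisy or textured images using the EM algorithm and MPM estimation," *Proceedings of the IEEE International Conference on Image Processing*, 1994, pp. 650–654.

[4] J. Zhang, J. W. Modestino, and D. A. Langan, "Maximum-likelihood parameter estimation for unsupervised stochastic model-based image segmentation," *IEEE Transactions on Image Processing*, vol. 3, pp. 404–420, 1994.

[5] M. L. Comer and E. J. Delp, "The EM/MPM algorithm for segmentation of textured images: Analysis and further experimental results," CERIAS Tech Report 2001-142, Purdue University.

[6] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 6, pp. 721–741, 1984.

[7] G. C. G. Wei and M. A. Tanner, "A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms," *Journal of the American Statistical Association*, vol. 85, pp. 699–704, 1990.

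[8] K. S. Chan and J. Ledolter, "Monte Carlo EM estimation for time series models involving counts," *Journal of the American Statistical Association*, vol. 90, pp. 242–252, 1995.

[9] R. C. Neath, "On convergence properties of the Monte Carlo EM algorithm," arXiv:1206.4768, 2012.

[10] G. Fort and E. Moulines, "Convergence of the Monte Carlo expectation maximization for curved exponential families," *The Annals of Statistics*, vol. 31, pp. 1220–1259, 2003.

[11] F. Forbes and G. Fort, "Combining Monte Carlo and mean-field-like methods for inference in hidden Markov random fields," *IEEE Transactions on Image Processing*, vol. 16, pp. 824–837, 2007.

[12] N. Gantert, "Laws of large numbers for the annealing algorithm," *Stochastic Processes and their Applications*, vol. 35, pp. 309–313, 1990.

[13] P. Forré, "A direct route to Markov chain convergence via asymptotic equivalence with the target," arXiv:2608.03353, 2026.

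[14] A. A. Borovkov, *Ergodicity and Stability of Stochastic Processes*. Chichester: Wiley, 1998.

[15] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures and Algorithms*, vol. 9, pp. 223–252, 1996.

[16] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed. Berlin: Springer, 1993.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. New York: Wiley, 1968.
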